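\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{obs}[thm]{Observation}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\med}{med}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Guarantees for Operator Scaling Estimators\\ down to the Existence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler's M-estimator, its version for subspaces, and the maximum likelihood estimator of a Kronecker product covariance all solve operator scaling problems. Invariant theory determines exactly how much data such an estimator needs in order to exist. When both scaling factors are genuine matrices, however, the known error bounds are perturbative and need at least a large constant factor more data.

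We show that accuracy begins where existence does. Given $n$ samples from a $p\times q$ matrix normal distribution with $p^2+q^2\le(1-\eps)npq$, the maximum likelihood estimator has the optimal spectral norm rate for both factors, and the flip-flop algorithm computes it in polylogarithmically many iterations. For square matrices of any size, three samples suffice. These results follow from a quantitative form of King's theorem: for a bipartite quiver on which the dimension count rules out instability with some margin, a Gaussian representation is balanced by a scaling of bounded condition number, and the balanced operator is a quantum expander.
\end{abstract}

\section{Introduction}

A random $p\times q$ matrix is \emph{matrix normal} if it has the form $\Sigma_1^{1/2}Z\Sigma_2^{1/2}$, where $Z$ has independent standard Gaussian entries and $\Sigma_1,\Sigma_2$ are positive definite. The model is used when the number $n$ of samples is very small compared to the dimension $pq$. Its maximum likelihood estimator (MLE) is computed by the \emph{flip-flop} algorithm, which maximizes the likelihood in one factor at a time.

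A closely related problem is to estimate a shape matrix $\Sigma$ from the column spans of $X_j=\Sigma^{1/2}Z_j$, where $Z_1,\dots,Z_n$ are standard Gaussian $p\times r$ matrices. Here the MLE \cite{AMR} solves
\begin{equation}\label{eq:tyler}
\widehat\Sigma=\frac{p}{nr}\sum_{j=1}^nX_j\big(X_j^T\widehat\Sigma^{-1}X_j\big)^{-1}X_j^T,
\end{equation}
which for $r=1$ is Tyler's M-estimator \cite{Tyler}.

Franks and Moitra \cite{FM} recognized Tyler's estimator as an instance of operator scaling. This gave them an exact existence criterion, from King's theorem \cite{King}, and nearly optimal error bounds, from quantum expansion \cite{KLR}. Lau and Ramachandran \cite{LR} later removed the logarithmic losses. Both halves of this program have been extended to the matrix normal model. On the algebraic side, after \cite{ST,DKH,AKRS}, Derksen and Makam \cite{DM} showed that the MLE almost surely exists uniquely if $p^2+q^2<npq$, and that this fails if $p^2+q^2\ge npq+2$. On the analytic side, Franks, Oliveira, Ramachandran and Walter \cite{FORW} proved nearly optimal rates once $n$ exceeds this threshold by logarithmic factors. He and Cheng \cite{HC}, who treat tensor normal models, need a large constant factor.

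These error bounds all start from the fact that the whitened data are nearly balanced. Within a constant factor of the threshold that is false. For $r=1$ one can still proceed, because one of the two scalings consists of scalar weights that concentrate \cite{ZCS,RKN}. When both scalings are large matrices, neither is close to the identity. To our knowledge the following have been open in this range, even for three square matrices:
\begin{enumerate}
\item A dimension-free bound on the spectral norm error of the MLE.
\item Quantum expansion of the balanced operator, and with it a fast rate for the flip-flop algorithm.
\end{enumerate}

We resolve both, arbitrarily close to the threshold. The factors are identifiable only up to scalars, so we measure error by
\[
\dist(\widehat\Sigma,\Sigma)=\min_{c>0}\big\|\log\big(c\,\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}\big)\big\|_{op}.
\]

\begin{thm}[Matrix normal model]\label{thm:mn}
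For every $\eps>0$ there is $C$ such that the following holds for all $n,p,q$ with $p^2+q^2\le(1-\eps)npq$. With probability at least $1-Ce^{-\min\{p,q\}}$, the MLE of $\Sigma_1\otimes\Sigma_2$ from $n$ samples exists, is unique, and satisfies
\[
\dist(\widehat\Sigma_1,\Sigma_1)\le C\sqrt{\frac{p}{nq}},\qquad
\dist(\widehat\Sigma_2,\Sigma_2)\le C\sqrt{\frac{q}{np}}.
\]
\end{thm}

For $p=q$ the theorem applies to every $n\ge3$, whereas \cite{FORW} needs $n\gtrsim\log^2p$. The same phenomenon occurs for \eqref{eq:tyler}, where the threshold is $nr(p-r)>p^2$ \cite{AMR}.

\begin{thm}[Tyler's estimator for subspaces]\label{thm:sub}
For every $n$ and $\eps>0$ there is $C$ such that if $p^2+nr^2\le(1-\eps)npr$, then with probability at least $1-Ce^{-p}$ equation \eqref{eq:tyler} has a unique solution up to scale, and $\dist(\widehat\Sigma,\Sigma)\le C$.
\end{thm}

For instance, five subspaces of dimension $p/2$ determine $\Sigma$, up to scale, within a constant factor in every direction. Our third result concerns computation. Write $\cond$ for the condition number.

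\begin{thm}[Flip-flop algorithm]\label{thm:ff}
In the setting of Theorem \ref{thm:mn}, with the same probability and for every $0<\eta<1/2$, the flip-flop algorithm started at the identity comes within $\dist$ at most $\eta$ of both factors of the MLE after
\[
C\log(p+q)\,\log\big(\cond(\Sigma_2)/\eta\big)
\]
iterations. The same holds for the fixed point iteration of \eqref{eq:tyler} in the setting of Theorem \ref{thm:sub}, with $C\log p\,\log(\cond(\Sigma)/\eta)$ iterations.
\end{thm}

\begin{rem}[Optimality and scope]
If $\Sigma_2$ were known, estimating $\Sigma_1$ would be Gaussian covariance estimation from $nq$ samples, for which the rate is $\sqrt{p/(nq)}$. Thus the rates in Theorem \ref{thm:mn} are optimal, and by \cite{DM} the factor $1-\eps$ cannot be replaced by $1+\eps$. We do not track how $C$ grows as $\eps\to0$. In Theorem \ref{thm:sub} the constant also depends on $n$, so that theorem concerns a few large subspaces and complements the results for $r=1$.
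\end{rem}

\section{Gaussian quiver models and operator scaling}

In this section we place both estimators in one family of models and state our results for the whole family.

\subsection{Quiver models}

A \emph{quiver} will mean a bipartite multigraph with a dimension $d_v\ge1$ at each vertex $v$. We write $i$ for left vertices and $j$ for right vertices. Each vertex carries an unknown positive definite matrix $\Sigma_v$, and for each edge $a=ij$ we observe
\[
X_a=\Sigma_i^{1/2}Z_a\Sigma_j^{1/2},
\]
where the $Z_a$ are independent standard Gaussian $d_i\times d_j$ matrices. The matrix normal model has two vertices joined by $n$ edges. For the star with center of dimension $p$ and $n$ leaves of dimension $r$, the MLE at the center is given by \eqref{eq:tyler}.

Let $N=\sum_{a=ij}d_id_j$ be the number of observed entries. Let $s_v$ be the number of rows or columns of length $d_v$ observed at $v$; thus $s_i=\sum_{a=ij}d_j$, summed over the edges at $i$, and similarly for $s_j$. Put
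\[
s_{\min}=\min_vs_v,\qquad \kappa_v=s_v/N,\qquad \mu_v=\kappa_vd_v .
\]
We call $\kappa_v$ the \emph{mass} of one dimension at $v$. The $\mu_v$ sum to $1$ on each side.

A \emph{subrepresentation} is a family of subspaces $F_v\subset\RR^{d_v}$ with $X_aF_j\subset F_i$ for every edge. The \emph{type} of a family of subspaces is the vector $x$ with $x_v=\dim F_v/d_v$. For any $x$ with entries in $[0,1]$, define
\begin{gather*}
\theta(x)=\sum_i\mu_ix_i-\sum_j\mu_jx_j,\qquad
|x|=\min\Big\{\sum_v\mu_vx_v,\ \sum_v\mu_v(1-x_v)\Big\},\\
\chi(x)=\frac1N\Big(\sum_{a=ij}d_id_j\,x_j(1-x_i)-\sum_vd_v^2\,x_v(1-x_v)\Big).
\end{gather*}
By King's theorem, the obstructions to a unique MLE are the nontrivial subrepresentations with $\theta\le0$. The quantity $N\chi$ is the number of equations defining a subrepresentation minus the number of unknowns.

\begin{dfn}[Stable quivers]
A quiver is \emph{$\eps$-stable} if $\mu_v\ge\eps$ for all $v$ and $\max\{\theta(x),\chi(x)\}\ge\eps|x|$ for all $x$.
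\end{dfn}

The substitution $x\mapsto1-x$ shows that the definition is symmetric in the two sides. An $\eps$-stable quiver has at most $2/\eps$ vertices. Taking $x$ small and supported on one right vertex, and using the symmetry, gives
\begin{equation}\label{eq:ds}
d_v\le(1-\eps)s_v\quad\text{for all }v.
\end{equation}

\begin{lem}\label{lem:examples}
The quiver of Theorem \ref{thm:mn} is $\eps/32$-stable, and that of Theorem \ref{thm:sub} is $\min\{\eps/32,1/n\}$-stable.
\end{lem}
\begin{proof}
Let $\xi$ be the left entry of $x$ and let $y$ be the average of the right entries, so that $\theta=\xi-y$. By concavity, $\chi\ge y(1-\xi)-\rho_1\xi(1-\xi)-\rho_2y(1-y)$, where $\rho_1,\rho_2\ge0$ and $\rho_1+\rho_2=\sum_vd_v^2/N\le1-\eps$. Both $\xi(1-\xi)$ and $y(1-y)$ are at most $y(1-\xi)+\theta_+$, so $\chi\ge\eps y(1-\xi)-\theta_+$. If $\theta\le\eps|x|/32$, then $y\ge(\xi+y)/4$ and $1-\xi\ge(2-\xi-y)/4$. Hence $y(1-\xi)\ge|x|/16$ and $\chi\ge\eps|x|/32$.
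\end{proof}

From now on the quiver is $\eps$-stable, and $C,c>0$ denote constants that depend only on $\eps$.

\subsection{Operator scaling}

Matrices such as $A=\bigoplus_iA_i$ and $B=\bigoplus_jB_j$ are symmetric and block diagonal on one side of the quiver. On either side let $\tau(M)=\sum_v\kappa_v\tr M_v$, so that $\tau(I)=1$, and let $\|M\|_2^2=\tau(M^2)$. For $B\succ0$ let
\[
\ell(B)=\tau(\log B),\qquad \sigma(B)=\tau\big(|\log B-\ell(B)I|\big)
\]
be the mean and the mean deviation of the logarithmic spectrum. The data define completely positive maps
\[
\Phi(B)_i=\frac1{s_i}\sum_{a=ij}X_aB_jX_a^T,\qquad
\Phi^*(A)_j=\frac1{s_j}\sum_{a=ij}X_a^TA_iX_a,
\]
which are adjoint with respect to $\tau$. We write $\Phi_X$ when the tuple $X=(X_a)$ needs to be specified.

In terms of the inverse covariances $A$ and $B$, the negative log-likelihood is $\frac N2[\tau(A\Phi(B))-\ell(A)-\ell(B)]$ up to an additive constant. Minimizing over $A$ gives $A=\Phi(B)^{-1}$ and leaves Gurvits' capacity objective \cite{Gurvits},
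\[
f(B)=\tau(\log\Phi(B))-\ell(B),
\]
which is unchanged when $B$ is multiplied by a scalar. Define $f^*(A)$ symmetrically. At a minimizer we also have $B=\Phi^*(A)^{-1}$. Equivalently, the map $\Psi$ built from the scaled tuple $(A_i^{1/2}X_aB_j^{1/2})$ is \emph{balanced}, meaning that $\Psi(I)=I$ and $\Psi^*(I)=I$. One step of the flip-flop algorithm is $B\mapsto\Phi^*(\Phi(B)^{-1})^{-1}$.

\begin{dfn}[Quantum expanders]
A balanced map $\Psi$ is a \emph{$(1-\lambda)$-quantum expander} if $\|\Psi(M)\|_2\le(1-\lambda)\|M\|_2$ whenever $\tau(M)=0$.
\end{dfn}

A \emph{flat} is a family $\{Ge^zG^T\}$, where $G$ is a fixed invertible block diagonal matrix and $z$ ranges over the diagonal matrices. Any two matrices $B,B'\succ0$ lie in a common flat. Let $B\wedge B'$ and $B\vee B'$ be their entrywise minimum and maximum there; explicitly,
\[
B\wedge B'=B^{1/2}\min\{I,B^{-1/2}B'B^{-1/2}\}B^{1/2},\qquad B\vee B'=B+B'-B\wedge B'.
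\]
They are a common lower bound and a common upper bound for $B,B'$ in the Loewner order. These operations are not associative.

We need two known properties of $f$ on flats. For frames, both can be read off from \cite{JLT}.

\begin{lem}\label{lem:flat}
Suppose $\Phi(I)\succ0$.
\begin{enumerate}
\item (Submodularity.) $f(B\wedge B')+f(B\vee B')\le f(B)+f(B')$.
\item (Hessian stability.) If the entries of $z$ lie in an interval of length $L$, then $\varphi(s)=f(Ge^{sz}G^T)$ satisfies $0\le\varphi''(s')\le e^{L|s-s'|}\varphi''(s)$ for all $s,s'$.
\end{enumerate}
Both statements remain true if the coefficient of $\ell(B)$ in $f$ is changed.
\end{lem}
\begin{proof}
On a flat, $\ell$ is affine in $z$, and each block of $\Phi(Ge^zG^T)$ has the form $S=\sum_ke^{z_k}M_k$ with $M_k\succeq0$. For $k\ne l$ we have $\partial_k\partial_l\log\det S=-e^{z_k+z_l}\tr(S^{-1}M_kS^{-1}M_l)\le0$, which gives the first item.

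Along the line $sz$, write $S=V^Te^{sZ}V$, where $Z$ is diagonal with entries among those of $z$. Let $\Pi$ be the projection onto the range of $e^{sZ/2}V$. Then
\[
\partial_s^2\log\det S=\|(I-\Pi)Z\Pi\|_F^2=\min_H\big\|e^{sZ/2}(ZV-VH)S^{-1/2}\big\|_F^2 .
\]
For fixed $H$, the last expression changes by a factor of at most $e^{L|s-s'|}$ when $s$ is replaced by $s'$.
\end{proof}

\begin{obs}\label{obs}
The MLE and the flip-flop step are equivariant under changes of basis at the vertices. To study the error of the MLE we may therefore assume that every $\Sigma_v$ is the identity.
\end{obs}

\subsection{Technical contributions}

Our main technical result says that the scaling of a Gaussian tuple has bounded condition number.

\begin{thm}[Bounded scalings]\label{thm:bounded}
Let $X$ be a standard Gaussian tuple on an $\eps$-stable quiver. With probability at least $1-Ce^{-s_{\min}}$, we have $\Phi(I),\Phi^*(I)\preceq16I$, the function $f$ has a unique minimizer $B$ with $\ell(B)=0$, and all eigenvalues of $B$ and of $A=\Phi(B)^{-1}$ lie in $[1/C,C]$.
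\end{thm}

\begin{thm}[Expansion after scaling]\label{thm:expander}
In the same setting, with probability at least $1-Ce^{-s_{\min}}$, the balanced map $\Psi$ is a $(1-c)$-quantum expander.
\end{thm}

Together they give the optimal rate at every vertex.

\begin{thm}[Error bounds for quiver models]\label{thm:rates}
For an $\eps$-stable quiver, with probability at least $1-Ce^{-\min_vd_v}$, the MLE satisfies $\dist(\widehat\Sigma_v,\Sigma_v)\le C\sqrt{d_v/s_v}$ for all $v$.
\end{thm}

In \cite{FM,KLR} expansion is used to bound the scaling. We bound the scaling first and deduce expansion from it. The starting point is an analytic version of the dimension count for subrepresentations \cite{Schofield}, which Reineke \cite{Reineke} used to produce dimension expanders. It shows that $f(B)\ge c\,\sigma(B)-C$ except with probability $e^{-N}$. This controls the logarithmic eigenvalues of the minimizer on average, but it says little about any single eigenvalue.

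To control a single eigenvalue we replicate it. Up to a random rotation, an extreme eigenvalue is caused by the first row at some vertex. We delete that row and append many independent rows, each conditioned to cause an extreme eigenvalue. If the corresponding minimizers $B_1,\dots,B_m$ could be merged into one matrix, the enlarged tuple would violate the average bound, and this is exceedingly unlikely.

The merging is the heart of the proof. The obvious common lower bound $(\sum_lB_l^{-1})^{-1}$ loses a factor of $m$, which would give only a condition number polynomial in the dimension. Lemma \ref{lem:minorant} shows that near-minimizers of $f$ have a common lower bound with no such loss.

\subsection{Organization of the paper}

Section \ref{sec:rates} derives the error bounds from Theorems \ref{thm:bounded} and \ref{thm:expander}, and Section \ref{sec:ff} analyzes the flip-flop algorithm. Theorem \ref{thm:bounded} is proved in Section \ref{sec:bounded} and Theorem \ref{thm:expander} in Section \ref{sec:expander}.

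\section{Optimal rates via bounded scalings}\label{sec:rates}

We show that the MLE is a Lipschitz function of the data on a large set, and then combine Gaussian concentration with orthogonal equivariance. This combination is also used in \cite{HC}.

\begin{proof}[Proof of Theorem \ref{thm:rates}]
By Observation \ref{obs}, assume that $X$ is standard Gaussian. Let $\mathcal G$ be the set of tuples satisfying the conclusions of Theorems \ref{thm:bounded} and \ref{thm:expander}. It is invariant under rotations at each vertex. We may assume $\Pr[\mathcal G]\ge1/2$, since otherwise $\min_vd_v\le s_{\min}\le C$ and the claim is vacuous.

Let $X,X'\in\mathcal G$ have minimizers $B,B'$, and put $\gamma=\|X-X'\|_F/\sqrt N$. Join $B$ to $B'$ by the path $B(s)=B^{1/2}e^{sM}B^{1/2}$, $0\le s\le1$, so that $\tau(M)=0$ and $\|M\|_{op}\le C$. For $\varphi(s)=f_X(B(s))$ we have $\varphi'(0)=0$ and
\[
\varphi''(0)=\|M\|_2^2-\|\Psi(M)\|_2^2\ge c\|M\|_2^2 .
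\]
By Lemma \ref{lem:flat}, $\varphi'(1)\ge c\|M\|_2^2$. On the other hand $B'$ is a critical point of $f_{X'}$, so
\[
\varphi'(1)=\tau\Big(\dot B(1)\big[\Phi_X^*(\Phi_X(B')^{-1})-\Phi_{X'}^*(\Phi_{X'}(B')^{-1})\big]\Big).
\]
The $d_v\times s_v$ matrix of observations at $v$ has norm at most $4\sqrt{s_v}$, for both tuples. It follows that $\|\Phi_X(H)-\Phi_{X'}(H)\|_2\le8\gamma\|H\|_{op}$ and, by Cauchy--Schwarz, that $\|\Phi_X(H)\|_2\le16\|H\|_2$. The same bounds hold for the adjoints. Since $\Phi_X(B')$ and $\Phi_{X'}(B')$ are both at least $cI$, the bracket has norm at most $C\gamma$. As $\|\dot B(1)\|_2\le C\|M\|_2$, we obtain $\|M\|_2\le C\gamma$. Hence $\|B-B'\|_2\le C\gamma$, and then also $\|A-A'\|_2\le C\gamma$. In a single block this reads
\[
\|B_j-B_j'\|_F\le C\|X-X'\|_F/\sqrt{s_j}.
\]

For a unit vector $u$, let $b$ be a median of $u^TB_ju$ conditional on $\mathcal G$. By invariance, the same $b\in[1/C,C]$ serves for all $u$. Each of the sets $\mathcal G\cap\{u^TB_ju\le b\}$ and $\mathcal G\cap\{u^TB_ju\ge b\}$ has measure at least $1/4$. By Gaussian concentration, $X$ is within distance $4\sqrt{d_j}$ of both except with probability $8e^{-4d_j}$. A union bound over a $1/4$-net of size $9^{d_j}$ gives $\|B_j-bI\|_{op}\le C\sqrt{d_j/s_j}$ on $\mathcal G$, except with probability $8e^{-d_j}$. The blocks of $A$ are treated in the same way. Since the logarithm is Lipschitz on $[1/C,C]$, the theorem follows.
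\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:mn} and \ref{thm:sub}]
Both quivers are stable by Lemma \ref{lem:examples}. For the matrix normal model the values of $s_v$ are $nq$ and $np$, so Theorems \ref{thm:bounded} and \ref{thm:rates} give Theorem \ref{thm:mn}. For the star we have $s_{\min}=p$. The solutions of \eqref{eq:tyler} are the inverses of the critical points of $f^*$, which are its minimizers by convexity on flats. So Theorem \ref{thm:bounded} gives Theorem \ref{thm:sub}.
\end{proof}

\section{Fast flip-flop from expansion}\label{sec:ff}

\begin{lem}\label{lem:ff}
Let $\Psi$ be a $(1-c)$-quantum expander. Then $T=C\log(2\max_vd_v)$ flip-flop steps for $\Psi$ reduce $\cond(B)-1$ by a factor of at least two.
\end{lem}
\begin{proof}
Choi's inequality $\Psi(B)^{-1}\preceq\Psi(B^{-1})$ holds for every unital positive map \cite{Bhatia}. Applied to $\Psi$ and $\Psi^*$, it shows that the $T$th iterate $B_T$ satisfies
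\[
B_T\preceq(\Psi^*\Psi)^T(B),\qquad B_T^{-1}\preceq(\Psi^*\Psi)^T(B^{-1}).
\]
Let $z=\cond(B)-1$ and $\kappa=\min_v\kappa_v\ge\eps/\max_vd_v$. Then $\|B-\tau(B)I\|_2\le\min\{1,z\}\|B\|_{op}\le\min\{1,z\}\tau(B)/\kappa$, and $\|\cdot\|_{op}\le\kappa^{-1/2}\|\cdot\|_2$. By expansion and the choice of $T$,
\[
\|B_T\|_{op}\le\big(1+\tfrac1{20}\min\{1,z\}\big)\tau(B),
\]
and likewise for the inverses. Kantorovich's inequality gives $\tau(B)\tau(B^{-1})\le1+\frac{z^2}{4(1+z)}\le1+\frac z4$. Therefore $\cond(B_T)\le(1+\frac1{20}\min\{1,z\})^2(1+\frac z4)\le1+\frac z2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ff}]
Change bases so that the MLE is the identity. The operator is then a $(1-c)$-quantum expander by Theorem \ref{thm:expander}, and the starting point has condition number at most $C\cond(\Sigma_2)$ by Theorem \ref{thm:bounded}. Apply Lemma \ref{lem:ff} repeatedly. For the other factor, use $\cond(\Psi(B)^{-1})\le\cond(B)$. The iteration of \eqref{eq:tyler} is the flip-flop algorithm for the star with the two sides exchanged.
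\end{proof}

\section{Bounded scalings for Gaussian tuples}\label{sec:bounded}

Here we prove Theorem \ref{thm:bounded}. We will delete and append rows at a fixed left vertex $i$. A \emph{row} consists of one row of each $X_a$ with $a$ incident to $i$, so it has $s_i$ entries. For a tuple $W$ with a modified number of rows we keep the original values of $N,s_v,\kappa_v$ in the definitions of $\Phi_W$ and $\tau$. We set
\[
f_W(B)=\tau(\log\Phi_W(B))-w\,\ell(B),
\]
where $w$ is the new total mass of the left side. This function is again invariant under scalars, and Lemma \ref{lem:flat} applies to it.

\subsection{Coercivity}

Recall that the Thompson distance between positive definite matrices $P$ and $Q$ is $\|\log(P^{-1/2}QP^{-1/2})\|_{op}$.

\begin{lem}\label{lem:net}
The set of positive definite $d\times d$ matrices with eigenvalues $e^{h_1},\dots,e^{h_d}$ contains a $2$-net in the Thompson distance of size at most $\exp\big(O(d^2)+\frac12\sum_{k<l}|h_k-h_l|\big)$.
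\end{lem}
\begin{proof}
Under the congruence-invariant volume, suitably normalized, the ordered logarithmic eigenvalues $y$ have density $\prod_{k<l}2\sinh(|y_k-y_l|/2)$. Restricting to $|y_k-k/(d+1)|\le1/(4d+4)$ shows that a unit ball has volume at least $e^{-O(d^2)}$. The unit balls around the points of a maximal $2$-separated set are disjoint. They consist of matrices whose ordered logarithmic eigenvalues are each within $1$ of the given ones, and these form a set of volume at most $2^d\prod_{k<l}e^{1+|h_k-h_l|/2}$.
\end{proof}

\begin{lem}[Coercivity]\label{lem:coercive}
There is $\delta_0=\delta_0(\eps)>0$ with the following property. Let $W$ be a standard Gaussian tuple with $m\ge0$ extra rows at $i$, where $m\kappa_i\le\delta_0$. For every $b>0$,
\[
\Pr\Big[\|W\|_F^2\le32N\text{ and }f_W(B)\le\tfrac\eps4\sigma(B)-b\text{ for some }B\succ0\Big]\le e^{(C-cb)N}.
\]
\end{lem}
\begin{proof}
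Let $d'_v$ be the new dimensions, so that $d_i'\le(1+\delta_0/\eps)d_i$. Define $\chi'$ as $\chi$, with $d'$ in place of $d$ and with the same $N$. Let $\theta'(x)=\sum_{i'}\kappa_{i'}d'_{i'}x_{i'}-w\sum_j\mu_jx_j$, where $i'$ runs over the left vertices. The differences $\theta'-\theta$ and $\chi'-\chi$ vanish at $x=0$ and $x=1$, and are $C\delta_0$-Lipschitz. Moreover $|x|\ge\eps\min\{\|x\|_\infty,\|1-x\|_\infty\}$. So for small $\delta_0$,
\[
\max\{\theta'(x),\chi'(x)\}\ge\tfrac\eps2|x|,\qquad\theta'(x)\ge-C|x|.
\]
By \eqref{eq:ds} we may also assume $d_v'\le s_v$, so that $\Phi_W(I)\succ0$ almost surely and $\sum_v(d_v')^2\le CN$.

Suppose the event holds for $B$, and let $S=\Phi_W(B)$. Choose orthonormal eigenbases for the blocks of $S$ and $B$. Label each eigenvector with the integer $h=\lfloor\log(\text{eigenvalue})\rfloor$. For $k\in\mathbb Z$ let $x^k_v$ be the fraction of labels at $v$ that are at least $k$. Summing level by level,
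\[
f_W(B)\ge\sum_k\theta'(x^k)-2,\qquad\sigma(B)\le2\sum_k|x^k|+2 .
\]
For the second inequality, note that $\sum_k|x^k|$ is the total distance of the labels from their median, when each label at $v$ has weight $\mu_v/d'_v$.

Call $k$ \emph{critical} if $\theta'(x^k)<\frac\eps2|x^k|$, and let $R$ be the sum of $|x^k|$ over the critical $k$. Then $f_W(B)\ge\frac\eps4\sigma(B)-CR-C$, so $R\ge cb-C$.

Now collapse the other levels, by replacing each label $h$ with the number $h'$ of critical $k\le h$. The nontrivial level sets of $h'$ are exactly the critical ones. Let $S',B'$ have the same eigenvectors as $S,B$, with eigenvalues $e^{h'}$. For an entry $y$ of $W$ in the eigenbases, let $D_y$ be the label of its column minus the label of its row, and define $D'_y$ similarly. Then $D_y'\le\max\{0,D_y\}$, so
\begin{equation}\label{eq:graded}
\tau\big(S'^{-1}\Phi_W(B')\big)=\frac1N\sum_yy^2e^{D'_y}\le32+e\,\tau\big(S^{-1}\Phi_W(B)\big)\le C.
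\end{equation}

It remains to bound the probability that such a pair $S',B'$ exists. First fix the labels $h'$. At the cost of a factor $e^4$ in \eqref{eq:graded}, we may take the blocks of $S',B'$ from the nets of Lemma \ref{lem:net}. The number of choices is at most
\[
\exp\Big(CN+\frac12\sum_{k\text{ critical}}\ \sum_v(d'_v)^2x_v^k(1-x_v^k)\Big).
\]
For each choice the entries $y$ are independent standard Gaussians. By Markov's inequality for $\exp(-\frac12\sum y^2e^{D'_y})$, the probability of \eqref{eq:graded} is at most
\[
e^{CN}\prod_y\big(1+e^{D'_y}\big)^{-1/2}\le\exp\Big(CN-\frac12\sum_{k\text{ critical}}\ \sum_{a=i'j}d'_{i'}d'_j\,x_j^k(1-x_{i'}^k)\Big).
\]
The product of the last two displays is $\exp(CN-\frac N2\sum_{k\text{ critical}}\chi'(x^k))\le\exp(CN-\eps NR/4)$.

Finally we sum over labelings. A common shift does not affect \eqref{eq:graded}, so we may assume that the median label is zero. Every weight is at least $1/(2N)$, so $NR\ge\frac12\sum|h'|$. There are at most $CN$ labels, so the sum of $e^{-\eps NR/8}$ over all labelings is at most $e^{CN}$. Since $R\ge cb-C$, the lemma follows.
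\end{proof}

\begin{dfn}[Regular tuples]
A tuple $X$ with the original dimensions is \emph{regular} if $\Phi(I),\Phi^*(I)\preceq16I$, and $f(B)\ge\frac\eps4\sigma(B)-C_0$ and $f^*(A)\ge\frac\eps4\sigma(A)-C_0$ for all $A,B\succ0$.
\end{dfn}

A standard Gaussian $d\times s$ matrix with $d\le s$ has norm at most $4\sqrt s$, except with probability $e^{-2s}$. By Lemma \ref{lem:coercive} with $m=0$, we can therefore fix $C_0=C_0(\eps)$ so that $X$ is regular with probability at least $1-Ce^{-s_{\min}}$.

For regular $X$, coercivity gives a minimizer $B$ with $\ell(B)=0$. It is unique: by Lemma \ref{lem:flat}, $f$ would be constant on the whole line through two minimizers, contradicting coercivity. The matrix $A=\Phi(B)^{-1}$ minimizes $f^*$. Since $f(I),f^*(I)\le\log16$, we have
\begin{equation}\label{eq:average}
\sigma(A)\le C,\qquad\sigma(B)\le C,\qquad|\ell(A)|=|f(B)|\le C.
\end{equation}

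\subsection{Merging near-minimizers}

This subsection is deterministic. Fix a regular tuple, let $B_0$ be its minimizer with $\ell(B_0)=0$, and call $E(B)=f(B)-f(B_0)\ge0$ the \emph{energy} of $B$. By submodularity,
\begin{equation}\label{eq:subadd}
E(B\wedge B')+E(B\vee B')\le E(B)+E(B').
\end{equation}
The \emph{relative spectrum} of $B$ is the list $z$ of eigenvalues of $\log(B_0^{-1/2}BB_0^{-1/2})$, each carrying its mass $\kappa_j$. Its mean is $\ell(B)$. Let $\med(B)$ be a median of it. The quantity $\tr|\log(P^{-1/2}QP^{-1/2})|$ is a metric on positive definite matrices \cite[Chapter 6]{Bhatia}, so regularity and \eqref{eq:average} give
\begin{equation}\label{eq:relative}
\tau\big(|z-\ell(B)|\big)\le\sigma(B)+\sigma(B_0)\le C(1+E(B)),\qquad|\med(B)-\ell(B)|\le C(1+E(B)).
\end{equation}

The next lemma removes the additive constant from \eqref{eq:relative} for the bulk of the spectrum.

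\begin{lem}[Rigidity of the bulk]\label{lem:rigid}
Let $\omega(B)=C_1(\sqrt{E(B)}+E(B))$, where $C_1$ is a large constant. The part of the relative spectrum above $\med(B)+\omega(B)$ has mass at most $1/8$, and so does the part below $\med(B)-\omega(B)$.
\end{lem}
\begin{proof}
Suppose that the part at or above $\med(B)+\omega$ has mass more than $1/8$, for some $\omega>0$; the other case is symmetric. Work in a flat containing $B_0$ and $B$, and truncate $z$ to the interval $[\med(B),\med(B)+\omega]$. Truncation amounts to taking $\wedge$ and $\vee$ with multiples of $B_0$, which have energy zero. By \eqref{eq:subadd} it does not increase the energy.

Write the truncated vector as $\med(B)+\omega y$. Then $0\le y\le1$, with $y=0$ on mass at least $1/2$ and $y=1$ on mass at least $1/8$. Let $\varphi(s)$ be the energy of the point of the flat with coordinates $sy$. It is convex, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(\omega)\le E(B)$. By \eqref{eq:relative} there is a constant $L$ with $\varphi(L)\ge1$.

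If $\omega\ge L$, convexity gives $\varphi(\omega)\ge\omega/L$. If $\omega\le L$, Hessian stability gives $\varphi(\omega)\ge e^{-L}(\omega/L)^2$. In both cases $\omega\le C(\sqrt{E(B)}+E(B))$.
\end{proof}

\begin{lem}[Common lower bounds]\label{lem:minorant}
Suppose that $\ell(B_l)=0$ and $E(B_l)\le E_0$ for $l=1,\dots,m$. Then there is $P\succ0$ with $P\preceq I$, with $P\preceq B_l$ for all $l$, and with
\[
\ell(P)\ge-C(1+mE_0).
\]
\end{lem}
\begin{proof}
We first claim that for all $B,B'\succ0$,
\begin{equation}\label{eq:merge}
\med(B\wedge B')\ge\min\{\med(B),\med(B')\}-2\omega(B)-2\omega(B').
\end{equation}
Assume $\med(B)\le\med(B')$, and write $\omega,\omega'$ for $\omega(B),\omega(B')$. Subspaces below are direct sums over the vertices, and their codimension is measured by mass. By Lemma \ref{lem:rigid}, each of the inequalities of quadratic forms
\[
B\le e^{\med(B)+\omega}B_0,\qquad B'\ge e^{\med(B')-\omega'}B_0,\qquad B\ge e^{\med(B)-\omega}B_0
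\]
holds on a subspace of codimension at most $1/8$. By the first two and the min-max principle, the eigenvalues of $B^{-1/2}B'B^{-1/2}$ below $e^{-\omega-\omega'}$ have mass at most $1/4$. Hence $B\wedge B'\ge e^{-\omega-\omega'}B$ on a subspace of codimension at most $1/4$. Together with the third inequality, this gives $B\wedge B'\ge e^{\med(B)-2\omega-\omega'}B_0$ on a subspace of codimension at most $3/8<1/2$. This proves \eqref{eq:merge}.

By repeating matrices we may assume that $m$ is a power of two. Place the $B_l$ at the leaves of a balanced binary tree, and assign to each internal node the $\wedge$ of its children. By \eqref{eq:subadd}, a node of height $k$ has energy at most $2^kE_0$. The leaves have medians at least $-C(1+E_0)$ by \eqref{eq:relative}. So \eqref{eq:merge} shows that the root $\overline B$ satisfies
\[
\med(\overline B)\ge-C(1+E_0)-C\sum_{2^k<m}\big(\sqrt{2^kE_0}+2^kE_0\big)\ge-C(1+mE_0).
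\]
The root lies below every $B_l$, and $E(\overline B)\le mE_0$. By \eqref{eq:relative}, both $|\ell(\overline B)|$ and $\sigma(\overline B)$ are at most $C(1+mE_0)$. Take $P=\overline B\wedge I$.
\end{proof}

\subsection{Replicating a row}

Let $\mathcal E_t$ be the event that $X$ is regular, its minimizer $B$ with $\ell(B)=0$ satisfies $e^{-2t}I\preceq B\preceq e^{2t}I$, and there is $u\in\RR^{d_i}$ with
\begin{equation}\label{eq:deep}
u_1=1,\qquad\|u\|^2\le2,\qquad u^T\Phi(B)_iu\le2e^{-t}.
\end{equation}

\begin{lem}[Replication]\label{lem:replicate}
There are $\delta,t_0>0$, depending only on $\eps$, such that if $\kappa_i\le\delta^2$ and $t\ge t_0$, then $\Pr[\mathcal E_t]\le e^{-cts_i}$.
\end{lem}
\begin{proof}
We choose $\delta\le\min\{\delta_0,\eps/2\}$ in Step 3; the constants before that point do not depend on it. Assume $t\ge\delta^{-2}$. Write $\kappa=\kappa_i$, $m=\lfloor\delta/\kappa\rfloor$ and $m'=\lfloor\delta^2/\kappa\rfloor$, so that $m\kappa\in[\delta/2,\delta]$ and $m'\kappa\in[\delta^2/2,\delta^2]$.

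Write $X=(Y,r)$, where $r$ is the first row at $i$ and $Y$ is everything else. Let $\rho(Y)=\Pr[\mathcal E_t\mid Y]$, and fix $Y$ with $\rho(Y)>0$. Call a row $r$ \emph{deep} if $(Y,r)\in\mathcal E_t$, and in that case let $B_r$ be the corresponding minimizer. Let $\nu$ be the law of a Gaussian row conditioned to be deep.

Consider the Schur complement
\[
g_r(B)=\min\{u^T\Phi_{(Y,r)}(B)_iu:u_1=1\},
\]
which is monotone and homogeneous of degree one in $B$. If $W=(Y,r_1,\dots,r_m)$, then the block determinant formula and Hadamard's inequality give
\begin{align}
f_{(Y,r)}(B)&=f_Y(B)+\kappa\big(\log g_r(B)-\ell(B)\big),\label{eq:one}\\
f_W(B)&\le f_Y(B)+\kappa\sum_{l=1}^m\big(\log g_{r_l}(B)-\ell(B)\big).\label{eq:many}
\end{align}
Since a deep row exists, $0\prec\Phi_Y(I)\preceq16I$. Therefore
\begin{equation}\label{eq:upper}
f_Y(B)\le\log16+\log\|B\|_{op}-\ell(B).
\end{equation}

\medskip\noindent\textbf{Step 1: a matrix that lies almost below a typical $B_r$.}
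Fix a deep row $r_0$, and measure energy with respect to the regular tuple $(Y,r_0)$. For any deep $r$, the matrices $B_r$ and $B_{r_0}$ are within a factor $e^{4t}$ of each other, and $f_{(Y,r)}(B_r)\le f_{(Y,r)}(B_{r_0})$. So by \eqref{eq:one},
\[
E(B_r)\le\kappa\log\frac{g_{r_0}(B_r)\,g_r(B_{r_0})}{g_{r_0}(B_{r_0})\,g_r(B_r)}\le8\kappa t.
\]

Draw $r_1,\dots,r_{m'}$ independently from $\nu$. For $0\le k\le m'$, let $J_k$ be the maximizer of $\ell$ over the convex set of positive definite common lower bounds of $I,B_{r_1},\dots,B_{r_k}$. This is a John ellipsoid, and it is unique by strict concavity. By Lemma \ref{lem:minorant},
\[
0=\ell(J_0)\ge\ell(J_1)\ge\dots\ge\ell(J_{m'})\ge-C\delta^2t .
\]
Hence there is $k<m'$ with $\EE[\ell(J_k)-\ell(J_{k+1})]\le C\kappa t$.

Define
\[
\Delta(P,B)=\ell(P)-\ell(P\wedge B)=\tau\big((\log B^{-1/2}PB^{-1/2})_+\big),
\]
which is increasing in $P$ and decreasing in $B$. Let $H=J_k^{-1/2}J_{k+1}J_k^{-1/2}$. The matrix $J_{k+1}$ is feasible for the problem defining $J_k$, so first-order optimality gives $\tau(H)\le1$. Since $(-1-\log h)_+\le h-1-\log h$ for $h>0$,
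\[
\Delta(J_k/e,B_{r_{k+1}})\le\Delta(J_k/e,J_{k+1})\le\tau(H-I-\log H)\le\ell(J_k)-\ell(J_{k+1}).
\]
Fix a favorable outcome of $r_1,\dots,r_k$ and put $P_0=J_k/e$. We have found a matrix, determined by $Y$, with
\begin{equation}\label{eq:P0}
P_0\preceq I,\qquad\ell(P_0)\ge-C\delta^2t,\qquad\EE_{r\sim\nu}\,\Delta(P_0,B_r)\le C\kappa t.
\end{equation}

\medskip\noindent\textbf{Step 2: merging $m$ new minimizers.}
Draw new rows $r_1,\dots,r_m$ independently from $\nu$, and let $W=(Y,r_1,\dots,r_m)$. Abbreviate $B_l=B_{r_l}$ and $g_l=g_{r_l}$. Define $P_l=P_{l-1}\wedge B_l$, and let $P=P_m$. Since $\ell(P_{l-1})-\ell(P_l)\le\Delta(P_0,B_l)$, Markov's inequality and \eqref{eq:P0} show that with probability at least $1/2$,
\begin{equation}\label{eq:volume}
\ell(P)\ge-C\delta t.
\end{equation}
Assume that this holds.

Let $Q_l=P_{l-1}\vee B_l$. Then $\ell(Q_l)\ge\ell(B_l)=0$. Also $Q_l\preceq I+B_l$, so the vector $u$ from \eqref{eq:deep} gives $g_l(Q_l)\le34$. Now use submodularity, and then the fact that $B_l$ minimizes \eqref{eq:one}:
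\[
f_Y(P_l)-f_Y(P_{l-1})\le f_Y(B_l)-f_Y(Q_l)\le\kappa\big(\log34-\log g_l(B_l)\big).
\]
Sum over $l$ and substitute in \eqref{eq:many}. Because $g_l(P)\le g_l(B_l)$, the terms involving $g_l$ cancel or are negative. With \eqref{eq:upper}, \eqref{eq:P0} and \eqref{eq:volume} we obtain
\begin{equation}\label{eq:cheap}
f_W(P)\le f_Y(P_0)+m\kappa\big(\log34-\ell(P)\big)\le C\delta^2t.
\end{equation}

\medskip\noindent\textbf{Step 3: the enlarged tuple is not coercive.}
Let $P'=P\wedge e^{\ell(P)}I$. Then $\ell(P')=\ell(P)-\sigma(P)/2\ge2\ell(P)$, because $P\preceq I$. Also $g_l(P')\le g_l(B_l)\le2e^{-t}$. By \eqref{eq:many}, \eqref{eq:upper} and \eqref{eq:volume},
\begin{equation}\label{eq:gain}
f_W(P')\le\log16+\tfrac12\sigma(P)+m\kappa\big(\log2-t+C\delta t\big)\le\tfrac12\sigma(P)-\tfrac12\delta t+C\delta^2t.
\end{equation}
If $\sigma(P)\le\delta t/2$, then \eqref{eq:gain} gives $f_W(P')\le-\delta t/4+C\delta^2t$. Otherwise \eqref{eq:cheap} gives $f_W(P)-\frac\eps4\sigma(P)\le-\eps\delta t/8+C\delta^2t$. Choose $\delta$ so small that $C\delta\le\eps/16$. In both cases there is $B$ with
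\[
f_W(B)\le\tfrac\eps4\sigma(B)-\eps\delta t/16 .
\]
Moreover $\|W\|_F^2\le16N+16ms_i\le32N$ by regularity.

\medskip\noindent\textbf{Step 4: conclusion.}
Now let $Y$ and $r_1,\dots,r_m$ be independent and standard Gaussian, so that $W$ is a standard Gaussian tuple with $m-1$ extra rows. Given $Y$, all $m$ rows are deep with probability $\rho(Y)^m$. Conditionally on that, the event of Lemma \ref{lem:coercive} with $b=\eps\delta t/16$ holds with probability at least $1/2$. By Jensen's inequality, for $t\ge t_0$ with $t_0$ large,
\[
\Pr[\mathcal E_t]^m\le\EE\,\rho(Y)^m\le2e^{(C-c\delta t)N}\le e^{-c\delta tN/2}.
\]
Since $\delta N/m\ge\kappa N=s_i$, taking $m$th roots proves the lemma.
\end{proof}

\subsection{The extreme eigenvalues}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
We may restrict to regular $X$. Let $B$ be the minimizer with $\ell(B)=0$, let $A=\Phi(B)^{-1}$, and put
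\[
t_A=\log\|A\|_{op}-\ell(A),\qquad t_B=\log\|B\|_{op}-\ell(B).
\]
We have $A^{-1}=\Phi(B)\preceq16\|B\|_{op}I$ and $B^{-1}=\Phi^*(A)\preceq16\|A\|_{op}I$. In view of \eqref{eq:average}, it is enough to bound $\max\{t_A,t_B\}$. These two quantities do not depend on the normalization, and they are exchanged when the sides of the quiver are exchanged. So it suffices to treat the case $t_A\ge t_B$.

For a left vertex $i$ and an integer $t$, let $\mathcal F_{i,t}$ be the event that $X$ is regular, $t_A\ge t_B$, and $\|A\|_{op}=\|A_i\|_{op}\in[e^t,e^{t+1})$. If $\kappa_i>\delta^2$, then $\kappa_it_A\le\sigma(A)\le C$ on this event, so it is empty once $t$ exceeds a constant.

Suppose that $\kappa_i\le\delta^2$ and that $t$ exceeds a large constant. On $\mathcal F_{i,t}$ the bounds above give $e^{-2t}I\preceq B\preceq e^{2t}I$, and $\Phi(B)_i$ has a unit eigenvector $u$ with eigenvalue at most $e^{-t}$. Apply a uniformly random rotation at $i$, which preserves both the law of $X$ and the event $\mathcal F_{i,t}$. With probability at least $C^{-d_i}$ the rotated eigenvector has $u_1^2\ge1/2$, and then $u/u_1$ satisfies \eqref{eq:deep}. By Lemma \ref{lem:replicate} and \eqref{eq:ds},
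\[
\Pr[\mathcal F_{i,t}]\le C^{d_i}\Pr[\mathcal E_t]\le(Ce^{-ct})^{s_i}.
\]
The sum over all $i$ and all $t$ above a large constant is at most $Ce^{-s_{\min}}$.
\end{proof}

\section{Quantum expansion of the balanced operator}\label{sec:expander}

Here we prove Theorem \ref{thm:expander}. As in \cite{FM}, we bound a Cheeger constant defined by projections. For a family $\pi=(\pi_v)$ of orthogonal projections, let
\[
\out_X(\pi)=\frac1N\sum_{a=ij}\|(I-\pi_i)X_a\pi_j\|_F^2 .
\]
This vanishes exactly on subrepresentations.

\begin{lem}\label{lem:out}
There is $h=h(\eps)>0$ such that a standard Gaussian tuple has the following property with probability at least $1-Ce^{-s_{\min}}$. Every $\pi$ whose type $x$ has $\theta(x)<\eps|x|$ satisfies $\out_X(\pi)\ge h^2|x|$.
\end{lem}
\begin{proof}
Fix such a type $x$, so that $\chi(x)\ge\eps|x|>0$. Let $K=\sum_{a=ij}d_id_jx_j(1-x_i)$; then $\eps N|x|\le K\le N|x|$. The projections of rank $k$ in $\RR^d$ have an $h$-net in operator norm of size $(C/h)^{k(d-k)}$ \cite{Szarek}. So the families of type $x$ have a net of size $(C/h)^{K-N\chi(x)}$.

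Let $\pi'$ be the net point closest to $\pi$. Then $\pi_v-\pi_v'$ has norm at most $h$ and rank at most $2d_v\min\{x_v,1-x_v\}$, so $\sum_v\kappa_v\|\pi_v-\pi'_v\|_F^2\le2h^2|x|$. If $\Phi(I),\Phi^*(I)\preceq16I$ and $\out_X(\pi)<h^2|x|$, it follows that $\out_X(\pi')\le Ch^2|x|$.

For fixed $\pi'$, the variable $N\out_X(\pi')$ is chi-squared with $K$ degrees of freedom. The last event therefore has probability at most $(Ch)^K$. A union bound over the net gives $C^{2K}h^{N\chi(x)}\le e^{-N|x|}$ for small $h$. Finally $N|x|=\sum_vs_vk_v$, where the $k_v$ are either the ranks or the coranks. So the sum of $e^{-N|x|}$ over all nontrivial types is at most $Ce^{-s_{\min}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expander}]
Assume the conclusions of Theorem \ref{thm:bounded} and Lemma \ref{lem:out}, and let $\widetilde X_a=A_i^{1/2}X_aB_j^{1/2}$. For $\pi$ of type $x$, put
\[
\cut(\pi)=\out_{\widetilde X}(\pi)+\out_{\widetilde X}(I-\pi).
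\]
We claim that $\cut(\pi)\ge c|x|$. Since $\Psi$ is balanced, the second term minus the first equals $\theta(x)$. This proves the claim when $\theta(x)\ge\eps|x|$.

Otherwise, let $\pi_i'$ and $\pi'_j$ project onto the ranges of $A_i^{-1/2}\pi_i$ and $B_j^{1/2}\pi_j$. The family $\pi'$ also has type $x$, and
\[
(I-\pi_i')X_a\pi_j'=(I-\pi_i')A_i^{-1/2}\big[(I-\pi_i)\widetilde X_a\pi_j\big]B_j^{-1/2}\pi_j' .
\]
Hence $h^2|x|\le\out_X(\pi')\le C\out_{\widetilde X}(\pi)$, and the claim follows.

Let $M$ on the left and $M'$ on the right have $\tau(M)=\tau(M')=0$ and $\|M\|_2=\|M'\|_2=1$. Choose orthonormal bases in which both are diagonal, with entries $M_k$ and $M_l'$. Form the bipartite graph on the basis vectors with weights $w_{kl}=\frac1N\sum_a(\widetilde X_a)_{kl}^2$. By balance, a basis vector at $v$ has degree $\kappa_v$. By the claim, the graph has conductance at least $c$. Cheeger's inequality for graphs gives
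\[
2-2\tau(M\Psi(M'))=\sum_{k,l}w_{kl}(M_k-M'_l)^2\ge\frac{c^2}2\big(\|M\|_2^2+\|M'\|_2^2\big)=c^2 .
\]
Since $\tau(\Psi(M'))=0$, maximizing over $M$ shows that $\|\Psi(M')\|_2\le1-c^2/2$.
\end{proof}

\end{document}
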